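# Constraint Aggregation at the Optimal Rate, Uniformly in the Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$ iterations, the constraint aggregation method of Ermoliev, Kryazhimskii and Ruszczyński finds a point whose objective value does not exceed the optimal one and whose constraint violation is $O(k^{-1/2})$. This estimate is independent of the objective and requires no constraint qualification. We ask how good an estimate with these two properties can be. For convex constraints with Lipschitz constant $M$, and a starting point within distance $R$ of a solution, we obtain the violation $112MR/k$. Each iteration solves exactly a subproblem with one aggregated inequality and one ball. The method uses the numbers $M$, $R$, $k$ and stores $O(k)$ vectors. In high dimension no deterministic aggregation method has a better order. Other norms, quasiconvex objectives and linearized subproblems are also treated.

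**Key words:** Constraint aggregation, nonsmooth optimization, level-set methods, barrier potentials, complexity.

## 1 Introduction

Our subject is the convex program

$$\min f(x) \tag{1.1}$$
$$h_j(x)\le 0,\quad j=1,\dots,m, \tag{1.2}$$
$$x\in X. \tag{1.3}$$

The set $X\subset\mathbb R^n$ is convex and compact. The functions $f,h_j:\mathbb R^n\to\mathbb R$ are convex, possibly non-differentiable, and the feasible set is non-empty. We write $f^*$ for the optimal value, $h=(h_1,\dots,h_m)$, $h^+$ for the positive part of $h$, and $|\cdot|$ for the Euclidean norm. A point $x^0\in X$ and numbers $M,R>0$ are given such that, for some solution $x^*$,

$$|x^*-x^0|\le R,\qquad |h(x)-h(x')|\le M|x-x'|\quad (x,x'\in X). \tag{1.4}$$

The method of [5] minimizes $f$ over $X$ subject to a single inequality $\langle s,h(u)\rangle\le0$ with $s\ge0$, and averages the solutions. Started from a minimizer of $f$ on $X$, it satisfies [5, Theorem 7.5]

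$$f(x^k)\le f^*,\qquad |h^+(x^k)|^2\le \frac{2\max_X|h|^2}{k+1}. \tag{1.5}$$

The objective does not enter the second bound. It may be arbitrarily steep or nearly lexicographic, and Lagrange multipliers need not exist. We ask for the best order of an estimate of this kind.

Better stepsizes do not answer the question. For linear equations, an active aggregated constraint makes the residual $w^k$ of the subproblem's solution orthogonal to the current residual $r^k$. Every stepsize then gives $|r^{k+1}|^{-2}\le|r^k|^{-2}+|w^k|^{-2}$.

The faster methods known to us give up uniformity in $f$. Yu and Neely [16] obtain the order $1/k$ under (1.4), but they assume that multipliers exist, and the multipliers enter their bound. Level-set methods [1, 8, 11] keep $f(x)\le f^*$ by searching for $f^*$ from below. In [1] the cost of one feasibility problem is multiplied by $O(\log(C/\epsilon))$, where $\epsilon$ is the accuracy and $C$ depends on $f$. The bounds of the recent methods [4, 12, 17] depend on multipliers or contain a similar logarithm. Polyak's switching method [15] needs no search, but has the order $k^{-1/2}$.

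We prove that nothing has to be given up: $k$ aggregated subproblems yield a point $\bar x$ with

$$f(\bar x)\le f^*,\qquad |h^+(\bar x)|\le 112MR/k. \tag{1.6}$$

Up to the constant, this is the best possible rate for the feasibility problem alone. To our knowledge, no improvement of the order in (1.5) that is uniform in $f$ was known.

We add a small ball to the subproblem. (Davidson [3] regularized it by a proximal term instead.) If the resulting value exceeds $f^*$, the step cuts off a region that does not contain $x^*$. Otherwise it makes progress towards feasibility. We cannot tell which case has occurred, but the cases are ordered by the values. This order is enough to make progress against all possible $f^*$ at once.

Section 2 treats linear equations, where a short argument gives a small constant if all past aggregates are kept. Section 3 contains the main tool, a strategy in a search game. In section 4 it is used to prove (1.6). Section 5 covers other norms and quasiconvex objectives, and section 6 covers linearized subproblems. Section 7 gives the lower bound and discusses linear programming. All subproblems are assumed to be solved exactly.

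## 2 Linear equations

The following lemma turns a step within a ball into a cut. The observation is familiar from the analysis of ball oracles (see, e.g., [7]).

**Lemma 2.1.** *Let $B\subset\mathbb R^n$ be non-empty, convex and compact, let $\Pi$ be an orthogonal projector, and let $z\in\mathbb R^n$, $\rho>0$. Let $u$ minimize $f$ over $\{x\in B:|\Pi(x-z)|\le\rho\}$ and put $t=f(u)$. If this set is empty, let $u$ minimize $|\Pi(x-z)|$ over $B$ and put $t=+\infty$. If $x\in B$ and $f(x)<t$, then*

$$|\Pi(u-z)|\ge\rho,\qquad \langle \Pi(u-z),x-u\rangle\ge0 .$$

**Proof.** For $t=+\infty$ the first inequality is clear, and the second is the optimality condition for $u$. Let $t$ be finite. For $\theta\in(0,1]$ the point $u+\theta(x-u)$ lies in $B$ and has objective value below $t$. Hence $|\Pi(u-z)+\theta\Pi(x-u)|>\rho\ge|\Pi(u-z)|$. Squaring and letting $\theta\to0$ gives both inequalities. □

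Suppose now that the constraints are $Ax=b$, and translate so that $x^0=0$. Fix an integer $q\ge1$ and put $\rho=R/\sqrt q$. For $i=1,\dots,2q$ let

$$U_i=\operatorname{span}\{u^1,\dots,u^{i-1}\},\qquad W_i=\operatorname{span}\{b,Au^1,\dots,Au^{i-1}\},$$
$$B_i=\{u\in X:\ \langle s,Au-b\rangle=0\ \text{ for all } s\in W_i\}.$$

Define $u^i$ and $t_i$ as in Lemma 2.1, with $B=B_i$, $z=0$ and the projector $\Pi_i$ onto $U_i^\perp$. An iteration takes one product with $A$ and one with $A^T$. The output $\bar x$ is the average of the $q$ points $u^i$ with the smallest $t_i$.

**Theorem 2.2.** *For every convex $f$ one has $f(\bar x)\le f^*$ and $|A\bar x-b|\le\|A\|R/q$.*

**Proof.** The vectors $e^i=\Pi_iu^i$ are mutually orthogonal. If $t_i>f^*$, Lemma 2.1 gives $|e^i|\ge\rho$ and $\langle e^i,x^*\rangle\ge|e^i|^2$. By Bessel's inequality this happens at most $R^2/\rho^2=q$ times. The $q$ selected points therefore satisfy $f(u^i)\le f^*$ and $|e^i|\le\rho$.

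The residual $w^i=Au^i-b$ lies in $W_{i+1}$ and is orthogonal to $W_i$, so the residuals are mutually orthogonal. Since $w^i-Ae^i\in W_i$, the vector $w^i$ is the projection of $Ae^i$ onto $W_i^\perp$. Thus $|w^i|\le\|A\|\rho$ for the selected points, and the average of their residuals has norm at most $\|A\|\rho/\sqrt q$. □

The two orthogonal sequences resemble those of Golub and Kahan [6]. The argument depends on linearity and on a growing number of aggregates. We now remove both restrictions.

## 3 A search game with ordered cuts

Let $Z$ and $Y$ be non-empty closed convex sets in finite-dimensional normed spaces. Let $\omega:Z\to\mathbb R$ be continuous, with minimum value $0$, and let

$$\omega((1-\theta)x+\theta x')\le(1-\theta)\omega(x)+\theta\omega(x')-\theta(1-\theta)\|x-x'\|^2 \tag{3.1}$$

for $x,x'\in Z$ and $\theta\in[0,1]$. Let $\nu:Y\to\mathbb R$ have the same properties. On every non-empty closed convex $C\subset Z$ the function $\omega$ has a unique minimizer $z$, and

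$$\omega(x)\ge\omega(z)+\|x-z\|^2\qquad(x\in C). \tag{3.2}$$

In round $i$ the player chooses $z^i\in Z$ and $y^i\in Y$. The opponent returns a *level* $t_i\in(-\infty,+\infty]$ and closed convex *cuts* $G_i\subset Z$, $H_i\subset Y$, possibly empty, such that

$$\operatorname{dist}(z^i,G_i)\ge1,\qquad \operatorname{dist}(y^i,H_i)\ge1. \tag{3.3}$$

For real $\tau$, the rounds played so far define

$$C(\tau)=Z\cap\bigcap_{t_i>\tau}G_i,\qquad D(\tau)=Y\cap\bigcap_{t_i\le\tau}H_i,$$
$$\phi(\tau)=\min_{C(\tau)}\omega,\qquad \psi(\tau)=\min_{D(\tau)}\nu,$$

with $\min\emptyset=+\infty$. The function $\phi$ is non-increasing, $\psi$ is non-decreasing, and both take finitely many values. The player wants $\phi+\psi$ to be large for all $\tau$.

The position is described by the staircase

$$\Omega=\{(\alpha,\beta)\in\mathbb R^2:\ \alpha\ge\phi(\tau),\ \beta\ge\psi(\tau)\text{ for some }\tau\},$$

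which can only shrink during the game. If it is empty, the player moves arbitrarily. Otherwise let its minimal points, or *corners*, be $(\alpha_j,\beta_j)$, with $\alpha_1>\dots>\alpha_r$ and $\beta_1<\dots<\beta_r$. Put $P=\min_j(\alpha_j+\beta_j)=\min_\tau(\phi+\psi)$. For $\lambda<P$ define

$$\ell_j=\alpha_j+\beta_j-\lambda,\qquad \bar\ell_j=\alpha_j+\beta_{j+1}-\lambda,\qquad V_\Omega(\lambda)=\sum_{j=1}^r\ln\ell_j-\sum_{j=1}^{r-1}\ln\bar\ell_j .$$

For a row $\beta\ge\beta_1$, let $C_\beta$ be the largest of the nested sets $C(\tau)$ with $\psi(\tau)\le\beta$. Let $z(\beta)$ minimize $\omega$ on $C_\beta$, and put

$$F(\beta)=\omega(z(\beta)),\qquad \ell(\beta)=F(\beta)+\beta-\lambda .$$

Thus $F(\beta)$ is the left end of row $\beta$ of $\Omega$. The sets $C_\beta$ grow with $\beta$, so (3.2) gives

$$\|z(\beta)-z(\hat\beta)\|^2\le F(\hat\beta)-F(\beta)\qquad(\hat\beta\le\beta). \tag{3.4}$$

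For a column $\alpha\ge\alpha_r$ define $y(\alpha)$ and $\ell^\circ(\alpha)$ symmetrically, using the largest $D(\tau)$ with $\phi(\tau)\le\alpha$.

The integral of $\ell^{-2}$ over $[\beta_j,\beta_{j+1}]$ is $1/\ell_j-1/\bar\ell_j$. The integral of $(\ell^\circ)^{-2}$ over $[\alpha_j,\alpha_{j-1}]$ is $1/\ell_j-1/\bar\ell_{j-1}$. The unbounded pieces contribute $1/\ell_r$ and $1/\ell_1$, respectively. Hence, for every $j$,

$$-\frac{dV_\Omega}{d\lambda}=\int_{\beta_1}^\infty\ell^{-2}=\int_{\alpha_r}^\infty(\ell^\circ)^{-2}=\int_{\beta_1}^{\beta_j}\ell^{-2}+\int_{\alpha_r}^{\alpha_j}(\ell^\circ)^{-2}+\frac1{\ell_j}. \tag{3.5}$$

This quantity increases continuously from $0$ to $\infty$ on $(-\infty,P)$. The player takes the $\lambda$ at which it equals $4$. This $\lambda$ maximizes $4\lambda+V_\Omega(\lambda)$. The move is then chosen by one of two rules.

**Rule A.** If $P-\lambda<1/2$, choose $\tau_0$ with $\phi(\tau_0)+\psi(\tau_0)=P$. Play the minimizers of $\omega$ on $C(\tau_0)$ and of $\nu$ on $D(\tau_0)$.

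**Rule B.** If $P-\lambda\ge1/2$, define $\beta'<\beta''$ by $\int_{\beta_1}^{\beta'}\ell^{-2}=2/3$ and $\int_{\beta_1}^{\beta''}\ell^{-2}=1$. Define $\alpha'<\alpha''$ in the same way from $\ell^\circ$. Play the averages

$$z=\frac32\int_{\beta_1}^{\beta'}\frac{z(\beta)}{\ell(\beta)^2}\,d\beta,\qquad y=\frac32\int_{\alpha_r}^{\alpha'}\frac{y(\alpha)}{\ell^\circ(\alpha)^2}\,d\alpha .$$

These integrals are finite sums. Three ingredients are borrowed: the moving barrier $\lambda$ from Batson, Spielman and Srivastava [2], weighted quantiles from noisy binary search [10], and the minimization of a fixed distance over accumulated cuts from Haugazeau [9].

**Lemma 3.1.** *Against any opponent, after $k$ rounds played by Rules A and B one has*

$$\phi(\tau)+\psi(\tau)\ge k/56\qquad\text{for all }\tau\in\mathbb R .$$

**Proof.** We may assume that $\Omega$ never becomes empty.

*The potential.* Put $\gamma=\alpha+\beta-\lambda$. Consider a quadrant whose vertex has $\gamma=\ell>0$. The integral of $\gamma^{-2}$ over its part $\gamma\le T$, for $T\ge\ell$, equals $\ln T-\ln\ell-1+\ell/T$. The indicator of $\Omega$ is the sum of the indicators of the quadrants with vertices $(\alpha_j,\beta_j)$, minus those with vertices $(\alpha_j,\beta_{j+1})$. Letting $T\to\infty$, we get for any non-empty staircase $\tilde\Omega\subset\Omega$

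$$V_{\tilde\Omega}(\lambda)-V_\Omega(\lambda)=\iint_{\Omega\setminus\tilde\Omega}\frac{d\alpha\,d\beta}{(\alpha+\beta-\lambda)^2}. \tag{3.6}$$

Taking for $\tilde\Omega$ the quadrant at a corner with $\alpha_j+\beta_j=P$ shows that $V_\Omega(\lambda)\le\ln(P-\lambda)$. Consequently

$$\Psi:=\max_{\lambda<P}\,\bigl(4\lambda+V_\Omega(\lambda)\bigr)\le4P-1-\ln4 .$$

Before the first round $P=0$ and equality holds. It is thus enough to show that each round raises $\Psi$ by at least $1/14$.

Fix a round, with the player's $\lambda$, the move $(z,y)$ and the answer $(t,G,H)$. Let $\tilde\Omega$ be the new staircase, and let $I$ be the integral in (3.6). Since $\Psi$ rises by at least $I$, we shall prove that $I\ge1/14$. Symbols without a tilde refer to the position before the answer.

*Rule A.* We claim that $\tilde\Omega$ misses the triangle

$$\alpha\ge\phi(\tau_0),\qquad\beta\ge\psi(\tau_0),\qquad\alpha+\beta<P+1/4,$$

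which lies in $\Omega$. Suppose that a point $(\alpha,\beta)$ of the triangle is in $\tilde\Omega$. Then there are $\tau$, $x\in\tilde C(\tau)$ and $s\in\tilde D(\tau)$ with $\omega(x)\le\alpha$ and $\nu(s)\le\beta$.

Put $\bar\tau=\max(\tau,\tau_0)$. Both $x$ and $z$ lie in $C(\bar\tau)$, and $\psi(\bar\tau)\le\beta$. Applying (3.1) to their midpoint gives

$$P\le\phi(\bar\tau)+\psi(\bar\tau)\le\alpha-\tfrac14\|x-z\|^2+\beta .$$

Hence $\|x-z\|<1$, so $x\notin G$, which forces $t\le\tau$. The same argument at $\min(\tau,\tau_0)$ gives $\|s-y\|<1$, so $s\notin H$ and $t>\tau$. This contradiction proves the claim. Therefore

$$I\ge\int_0^{1/4}\frac{v\,dv}{(1/2+v)^2}=\ln\frac32-\frac13>\frac1{14}.$$

*Rule B.* At least one of the following statements holds:

(i) every $\tau$ with $\psi(\tau)<\beta''$ satisfies $\tau<t$;

(ii) every $\tau$ with $\phi(\tau)<\alpha''$ satisfies $\tau\ge t$.

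Otherwise there are $\tau'<t\le\tau$ with $\psi(\tau)<\beta''$ and $\phi(\tau)\le\phi(\tau')<\alpha''$. Some corner then has $\alpha_j<\alpha''$ and $\beta_j<\beta''$. Since $\ell_j\ge1/2$, identity (3.5) gives $4<1+1+2$, which is false.

The two cases are symmetric, so assume (i). Put $\delta(\beta)=\operatorname{dist}(z(\beta),G)\in[0,\infty]$. Let $(\alpha,\beta)\in\tilde\Omega$ with $\beta<\beta''$. Any $\tau$ that witnesses this has $\psi(\tau)\le\beta$, hence $\tau<t$. So some $x\in C_\beta\cap G$ has $\omega(x)\le\alpha$, and (3.2) gives $\alpha\ge F(\beta)+\delta(\beta)^2$. Integrating along rows, we obtain

$$I\ge\int_{\beta_1}^{\beta''}g(\beta)\,d\beta,\qquad g=\frac1\ell-\frac1{\ell+\delta^2}. \tag{3.7}$$

Suppose first that $\delta^2\le8\ell$ on $[\beta_1,\beta')$. Then $g\ge\delta^2/(9\ell^2)$ there. The function $\operatorname{dist}(\cdot,G)^2$ is convex, so Jensen's inequality and (3.3) yield

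$$I\ge\frac19\int_{\beta_1}^{\beta'}\frac{\delta^2}{\ell^2}\ge\frac19\cdot\frac23\operatorname{dist}(z,G)^2\ge\frac2{27}>\frac1{14}.$$

Otherwise there is $\hat\beta\in[\beta_1,\beta')$ with $\delta(\hat\beta)^2>8\hat\ell$, where $\hat\ell=\ell(\hat\beta)$. For $\beta$ in the window $[\hat\beta,\hat\beta+\hat\ell]$ we have $\ell(\beta)\le2\hat\ell$, because $F$ is non-increasing. By (3.4),

$$\|z(\beta)-z(\hat\beta)\|^2\le\hat\ell-\ell(\beta)+\beta-\hat\beta\le2\hat\ell .$$

Hence $\delta(\beta)^2\ge2\hat\ell\ge\ell(\beta)$, and $g\ge1/(2\ell)$ throughout the window.

If the window ends at or before $\beta''$, then (3.7) gives $I\ge\hat\ell/(4\hat\ell)=1/4$. If not, it contains $[\beta',\beta'']$. Since $\ell\ge1/2$, we then get $I\ge\frac14\int_{\beta'}^{\beta''}\ell^{-2}=1/12$. □

## 4 The basic procedure

We return to (1.1)–(1.3). Fix $k\ge1$ and put $\rho=R\sqrt{112/k}$ and $\eta=M\rho$. The game is played on $Z=\mathbb R^n$ and $Y=\mathbb R^m$, with the norms $|\cdot|/\rho$ and $|\cdot|/\eta$, and with

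$$\omega(x)=|x-x^0|^2/\rho^2,\qquad \nu(y)=|y|^2/\eta^2 .$$

At iteration $i=1,\dots,k$, Rules A and B supply $z^i$ and $y^i$. Let $p^i$ be the projection of $z^i$ onto $X$. The aggregation coefficients are

$$s^i=\bigl(y^i+h(p^i)\bigr)^+. \tag{4.1}$$

This look-ahead is the device used in extragradient methods [14] and in [16]. The subproblem is

$$\min f(u) \tag{4.2}$$
$$\langle s^i,h(u)\rangle\le0,\qquad u\in X, \tag{4.3}$$
$$|u-z^i|\le\rho. \tag{4.4}$$

Let $u^i$ be a solution and $t_i=f(u^i)$. If the subproblem is infeasible, put $t_i=+\infty$ and let $u^i$ be the projection of $z^i$ onto the set (4.3). That set contains $x^*$.

The cuts are

$$G_i=\{x:\langle u^i-z^i,x-u^i\rangle\ge0\},\qquad H_i=\{y:\langle y,w^i\rangle\ge\eta^2\}, \tag{4.5}$$

where

$$w^i=h(u^i)+s^i-y^i-h(p^i). \tag{4.6}$$

There are two exceptions: $G_i=\emptyset$ if $|u^i-z^i|<\rho$, and $H_i=\emptyset$ if $t_i=+\infty$.

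After $k$ iterations, let $\bar t$ be the smallest finite level for which some convex combination $\sum\theta_iw^i$ of the vectors with $t_i\le\bar t$ has norm at most $112MR/k$. The output is $\bar x=\sum\theta_iu^i$.

**Theorem 4.1.** *Assume (1.4). For every convex $f$ the output is well defined, and*

$$f(\bar x)\le f^*,\qquad |h^+(\bar x)|\le\frac{112MR}{k}.$$

**Proof.** We first check (3.3). For $G_i$ it is immediate. For $H_i$, let $t_i$ be finite and drop the index $i$. By (4.1), the vector $s-y-h(p)$ is non-negative and orthogonal to $s$. Therefore

$$w\ge h(u),\qquad \langle s,w\rangle=\langle s,h(u)\rangle\le0 .$$

Put $\xi=h(u)-h(p)$. Since $u\in X$, we have $|u-p|\le|u-z|\le\rho$, so $|\xi|\le\eta$. By (4.6), $y=s-w+\xi$, and thus

$$\langle y,w\rangle\le\eta|w|-|w|^2\le\eta^2-\eta|w| .$$

So the Euclidean distance from $y$ to $H$ is at least $\eta$. (If $w=0$, then $H$ is empty.) Lemma 3.1 therefore applies.

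If $t_i>f^*$, Lemma 2.1 with the set (4.3) as $B$ shows that $x^*\in G_i$. Hence $\phi(f^*)\le R^2/\rho^2=k/112$. Lemma 3.1 then gives $\psi(f^*)\ge k/112$. In particular, some $t_i$ does not exceed $f^*$.

Let $\bar w$ be the shortest vector in the convex hull of $\{w^i:t_i\le f^*\}$. If $\bar w\ne0$, the point $\eta^2\bar w/|\bar w|^2$ belongs to $D(f^*)$, so $\psi(f^*)\le\eta^2/|\bar w|^2$. In either case

$$|\bar w|\le\eta\sqrt{112/k}=112MR/k .$$

Thus $\bar t$ exists and $\bar t\le f^*$. By convexity, $f(\bar x)\le\bar t$ and $h(\bar x)\le\sum\theta_ih(u^i)\le\sum\theta_iw^i$, which proves both estimates. □

An iteration uses one aggregated inequality, two evaluations of $h$ and one projection onto $X$. The remaining work is bookkeeping: a scalar equation for $\lambda$, and $O(k)$ least-distance problems with at most $k$ linear inequalities each. These involve only inner products of the $O(k)$ stored vectors. The constant 112 has not been optimized.

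Running the procedure with $k=1,2,4,\dots$ removes the need to fix $k$ in advance, at the cost of a constant factor. By compactness, every accumulation point of the outputs solves (1.1)–(1.3).

## 5 Other norms and quasiconvex objectives

In this section $f$ is only assumed to be continuous and quasiconvex, and $\mathbb R^n$, $\mathbb R^m$ carry arbitrary norms. We measure the violation by

$$v(x)=\max_{s\in S}\langle s,h(x)\rangle,$$

where $S\subset\mathbb R^m_+$ is non-empty, convex and compact. Let $\omega$ on $X$ and $\nu$ on $S$ be as in section 3. In place of (1.4), assume that for some $M,R,Q>0$

$$\omega(x^*)\le R^2,\qquad\max_S\nu\le Q^2,\qquad\langle s-s',h(x)-h(x')\rangle\le M\|s-s'\|\,\|x-x'\| \tag{5.1}$$

for all $s,s'\in S$ and $x,x'\in X$.

Put $\rho=R\sqrt{113/k}$, $\eta=Q\sqrt{113/k}$ and $\epsilon=2M\rho\eta$. Play the game on $Z=X$ and $Y=S$, dividing the norms by $\rho,\eta$ and the functions by $\rho^2,\eta^2$. Choose

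$$s^i\in\arg\max\{\langle s,h(z^i)\rangle:\ s\in S,\ \|s-y^i\|\le\eta\}, \tag{5.2}$$

and obtain $t_i$ from (4.2)–(4.4), with the given norm in (4.4). When $t_i$ is finite, let $u^i$ be a solution. The set

$$E_i=\{x\in X:\ \langle s^i,h(x)\rangle\le0,\ f(x)<t_i\}$$

is convex and misses the ball (4.4). Let $G_i\subset X$ be any closed convex set that contains $E_i$ and has distance at least $\rho$ from $z^i$. A separating half-space, intersected with $X$, will do. Put

$$H_i=\{s\in S:\langle s,h(u^i)\rangle\ge\epsilon\},$$

or $H_i=\emptyset$ if $t_i=+\infty$.

Let $\bar t$ be the smallest finite level for which there are convex weights $\theta_i$ on $\{i:t_i\le\bar t\}$ with $\max_{s\in S}\langle s,\sum\theta_ih(u^i)\rangle\le\epsilon$. The output is $\bar x=\sum\theta_iu^i$.

**Theorem 5.1.** *Assume (5.1). For every continuous quasiconvex $f$ the output is well defined, $f(\bar x)\le f^*$, and $v(\bar x)\le226MRQ/k$.*

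**Proof.** Let $t_i$ be finite, and let $s\in S$ satisfy $\|s-y^i\|<\eta$. By (4.3), (5.2) and (5.1),

$$\langle s,h(u^i)\rangle\le\langle s-s^i,h(u^i)\rangle\le\langle s-s^i,h(u^i)-h(z^i)\rangle<2M\eta\rho .$$

So $s\notin H_i$, and (3.3) holds.

Whenever $t_i>f^*$ we have $x^*\in E_i$. Hence $\phi(f^*)\le k/113$. If $D(f^*)$ were non-empty, we would also have $\psi(f^*)\le k/113$, contradicting Lemma 3.1. Thus

$$\max_{s\in S}\ \min_{t_i\le f^*}\langle s,h(u^i)\rangle<\epsilon .$$

The minimax theorem provides the required weights, so $\bar t\le f^*$. Quasiconvexity gives $f(\bar x)\le\bar t$. Convexity of $h$ and $S\subset\mathbb R^m_+$ give $v(\bar x)\le\epsilon$. □

For example, let $m\ge2$, let $S$ be the unit simplex with the $\ell_1$ norm, and let $\nu(s)=2(\ln m+\sum s_j\ln s_j)$. If every $h_j$ is $M$-Lipschitz on $X$, we get

$$\max_jh_j(\bar x)\le226MR\sqrt{2\ln m}\,/k .$$

For affine $h$, the order $MRQ/k$ is the one that the mirror-prox method [14] attains for the problem without an objective.

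## 6 The linearization procedure

We return to convex $f$ and to the procedure of section 4. As in [5], the subproblem can be simplified by using the minorants

$$\hat f_i(u)=f(p^i)+\langle g^i,u-p^i\rangle,\quad g^i\in\partial f(p^i),\qquad \hat h^i(u)=h(p^i)+\nabla h(p^i)(u-p^i).$$

**Theorem 6.1.** *Assume (1.4). Either or both of the following changes may be made, and each affects only the estimate named.*

*(i) Replace $f$ by $\hat f_i$ in (4.2) and in the definition of $t_i$. If $\nabla f$ is $L_f$-Lipschitz on $X$, then $f(\bar x)\le f^*+56L_fR^2/k$. If the subgradients of $f$ on $X$ are bounded by $M_f$, then $f(\bar x)\le f^*+22M_fR/\sqrt k$.*

*(ii) Suppose that $\nabla h$ is $L_h$-Lipschitz on $X$ in the operator norm. Replace $h$ by $\hat h^i$ in (4.3) and (4.6). Then $|h^+(\bar x)|\le(112MR+56L_hR^2)/k$.*

**Proof.** The point $x^*$ satisfies the linearized constraint, and $\hat f_i(x^*)\le f^*$. So $x^*\in G_i$ whenever $t_i>f^*$. Differentiating (1.4) along the segment from $p^i$ to $u\in X$ gives $|\hat h^i(u)-h(p^i)|\le M|u-p^i|$, so the verification of (3.3) is unchanged. As in Theorem 4.1, we obtain $\bar t\le f^*$ and $|\sum\theta_iw^i|\le112MR/k$.

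It remains to add the linearization errors at the selected points, for which $|u^i-p^i|\le\rho$. In (i), $f(u^i)-t_i$ is at most $L_f\rho^2/2$ or $2M_f\rho$, respectively. In (ii), $h(u^i)\le w^i+\zeta^i$ with $|\zeta^i|\le L_h\rho^2/2$. Convexity and $\rho^2=112R^2/k$ complete the proof. □

With both changes, the subproblem minimizes a linear function over the intersection of $X$, a half-space and a ball. The violation has the order $1/k$, against $k^{-1/2}$ in [5, Theorems 7.3 and 7.4].

## 7 Lower bound and complexity

For constraints $Ax=b$, evaluating the constraints is a product with $A$, and forming an aggregate is a product with $A^T$. Call a product with $A$ followed by one with $A^T$ a *query*. The following bound is essentially due to Nemirovski [13]. We include the proof to fix the constant.

**Theorem 7.1.** *Let $m,n\ge2N+2$, let $f=0$, and let $X$ be the ball of radius $R$ about $x^0=0$. For every deterministic method that learns about $A$ only through $N$ queries, there is a feasible problem with $\|A\|\le M$ on which its output satisfies $|A\bar x-b|\ge MR/(2N+2)$.*

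**Proof.** Put $q=N+1$. We construct orthonormal systems $e_1,\dots,e_q\in\mathbb R^n$ and $v_1,\dots,v_q\in\mathbb R^m$ and set, with $e_0=0$,

$$A=\frac M2\sum_{i=1}^qv_i(e_i-e_{i-1})^T,\qquad b=\frac{MR}{2\sqrt q}\,v_1 .$$

Then $\|A\|\le M$, and $Rq^{-1/2}\sum e_i$ is a solution in $X$.

Fix $v_1$ at the start. When the method asks for $Ax_j$, choose $e_j$ orthogonal to $x_1,\dots,x_j$ and to the earlier $e_i$. When it asks for $A^Ts_j$, choose $v_{j+1}$ orthogonal to $s_1,\dots,s_j$ and to the earlier $v_i$. Every answer depends only on vectors already chosen. Treat the output as $x_q$. Then $\langle e_q,\bar x\rangle=0$, so

$$\Bigl\langle\sum_iv_i,\ A\bar x-b\Bigr\rangle=-\frac{MR}{2\sqrt q}.$$

Since $|\sum v_i|=\sqrt q$, the bound follows. □

The procedure of section 2 needs $2q$ queries, so Theorem 2.2 is within a factor $4+2/q$ of the optimum. For $h(x)=(Ax-b,\,b-Ax)/\sqrt2$, an iteration of section 4 takes two queries. Hence the order $MR/k$ in Theorem 4.1 cannot be improved by a deterministic method in high dimension, even when $f=0$.

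Consider next the linear program $\min\{\langle c,x\rangle:Ax=b,\ x\in X\}$, where $X$ is a box with sides at most $d$ and the entries of $A$ are at most $a$ in absolute value. Take $h=(Ax-b,\,b-Ax)$ and let $x^0$ be the center of the box. We may use $M=a\sqrt{2mn}$ and $R=d\sqrt n/2$. By Theorem 4.1,

$$k=\bigl\lceil80\,a\,d\,n\sqrt{m/\epsilon}\,\bigr\rceil$$

iterations give $\langle c,\bar x\rangle\le f^*$ and $|A\bar x-b|^2\le\epsilon$, whatever the cost vector. Up to a constant, this is the square root of the iteration bound $2a^2d^2n^2m/\epsilon$ of [5]. Our iterations are more expensive, because of the ball and the bookkeeping.

Finally, the decomposition of [5, section 8] survives. If $X$ is a product and $f$, $h$ are sums over its blocks, then (4.2)–(4.4) is separable apart from two linking constraints, however large $m$ is.

## References

[1] A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander and S. Roy, "Level-set methods for convex optimization", *Mathematical Programming* 174 (2019) 359–390.

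[2] J. Batson, D.A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers", *SIAM Journal on Computing* 41 (2012) 1704–1721.

[3] M. Davidson, "Proximal point mappings and constraint aggregation principle", working paper WP-96-102, IIASA, Laxenburg, 1996.

[4] Q. Deng, G. Lan and Z. Lin, "Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization", arXiv:2412.06319.

[5] Yu.M. Ermoliev, A.V. Kryazhimskii and A. Ruszczyński, "Constraint aggregation principle in convex optimization", working paper WP-95-015, IIASA, Laxenburg, 1995.

[6] G. Golub and W. Kahan, "Calculating the singular values and pseudo-inverse of a matrix", *SIAM Journal on Numerical Analysis* 2 (1965) 205–224.

[7] K. Gruntkowska, H. Li, A. Rane and P. Richtárik, "The ball-proximal (='broximal') point method: a new algorithm, convergence theory, and applications", arXiv:2502.02002.

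[8] Z. Harchaoui, A. Juditsky and A. Nemirovski, "Conditional gradient algorithms for norm-regularized smooth convex optimization", *Mathematical Programming* 152 (2015) 75–112.

[9] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[10] R.M. Karp and R. Kleinberg, "Noisy binary search and its applications", *Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms* (2007) 881–890.

[11] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, "New variants of bundle methods", *Mathematical Programming* 69 (1995) 111–147.

[12] Z. Lin and Z. Zhang, "Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization", arXiv:2609.03251.

[13] A. Nemirovski, "Information-based complexity of linear operator equations", *Journal of Complexity* 8 (1992) 153–175.

[14] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems", *SIAM Journal on Optimization* 15 (2004) 229–251.

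[15] B.T. Polyak, "A general method for solving extremal problems", *Doklady Akad. Nauk SSSR* 174 (1967) 33–36 (in Russian).

[16] H. Yu and M.J. Neely, "A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs", *SIAM Journal on Optimization* 27 (2017) 759–783.

[17] H. Zhang, L. Chen, J. Xu and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems", arXiv:2409.06530.
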